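\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref,thm-restate}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\DTIME}{\mathsf{DTIME}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\OHS}{\textsc{Opt\-Half\-Sparsifier}}
\newcommand{\TIF}{\textsc{Two\-In\-Four}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\An}[1]{\|#1\|_{A}}

\title{On the Hardness of One-Sided Sparsification\\ for Codes of Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grigorescu and Moayyedi (arXiv:2510.03184) proved that finding a smallest one-sided $\frac12$-sparsifier of a binary linear code is NP-hard. They reduce from the nearest codeword problem, which is trivial when the dimension $k$ is logarithmic in the length $n$. We show that sparsification remains NP-hard in this regime, where all codewords can be listed. For $k\le 2\log n$ and any constant $\epsilon>0$, it is NP-hard even to approximate the optimal size within an additive $n^{1/2-\epsilon}$. Both parameters are essentially best possible: additive error $O(\sqrt{n\log n})$ is achievable in polynomial time, and codes with $k=o(\log n)$ can be handled exactly in time $2^{n^{o(1)}}$. Under the Exponential Time Hypothesis, the exact problem takes time $2^{2^{\Theta(k)}}\poly(n)$. The same results hold for the covering radius of a binary linear code.
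\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calC\subseteq\FF_2^n$ be a linear code of dimension $k$. A set $S\subseteq[n]$ is a \emph{one-sided $\frac12$-sparsifier} for $\calC$ if it contains at least half of the support of every codeword. Code sparsification originates with Khanna, Putterman and Sudan~\cite{KPS}. The unweighted one-sided variant is due to Oveis Gharan and Sahami~\cite{GS}, who showed that $n/2+O(\sqrt{kn})$ coordinates always suffice. Grigorescu and Moayyedi~\cite{GM} then proved that the following problem is NP-hard.

\begin{quote}
\underline{Smallest One-Sided $\frac12$-Sparsifier (\OHS)}\\
\textbf{Instance:} Generators of a linear code $\calC\subseteq\FF_2^n$.\\
\textbf{Output:} A one-sided $\frac12$-sparsifier for $\calC$ of the least possible size, denoted $\opt(\calC)$.
\end{quote}

Sparsifiers are most useful when $k$ is much smaller than $n$, so we ask how small $k$ can be in this hardness result. The proof in~\cite{GM} inherits its hardness from the nearest codeword problem. When $k=O(\log n)$, one can find nearest codewords, and test whether a set is a sparsifier, by running through the code. We show that the optimisation problem is nevertheless hard.

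\begin{restatable}[Hardness at Logarithmic Dimension]{theorem}{thmmain}\label{thm:main}
For every constant $\eta>0$, {\OHS} is $\NP$-hard on codes with $k\le\eta\log n$. On these codes, deciding whether $\opt(\calC)$ is at most a given integer is $\NP$-complete under deterministic Karp reductions.
\end{restatable}

If no coordinate of $\calC$ is identically zero, then $\opt(\calC)$ lies between $n/2$ and $n/2+O(\sqrt{kn})$. Our second theorem says that it is hard to locate $\opt(\calC)$ much more precisely than this.

\begin{restatable}[Approximation Hardness at Logarithmic Dimension]{theorem}{thmapprox}\label{thm:approx}
On codes with $k\le2\log n$ and no identically zero coordinate, it is $\NP$-hard to approximate
\begin{enumerate}
\item $\opt(\calC)$ within an additive $n^{1/2-\epsilon}$, for any constant $\epsilon>0$;
\item $\opt(\calC)-n/2$ within a factor $n^{1/2000}$.
\end{enumerate}
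\end{restatable}

In particular, it is NP-hard to find a sparsifier with either guarantee. We have not optimised the exponent in item 2. The remaining parameters are matched by two standard algorithms, which form the first two items below.

\begin{restatable}[Dependence on the Dimension]{theorem}{thmtight}\label{thm:tight}
The following hold for binary linear codes.
\begin{enumerate}
\item {\OHS} can be solved in time $2^{O(k2^k)}\poly(n)$.
\item A sparsifier of size $\opt(\calC)+O(\sqrt{kn})$ can be found in deterministic time $\poly(n,2^k)$.
\item Assume the Exponential Time Hypothesis (ETH). There are constants $c,c'>0$ such that {\OHS} has no algorithm running in time $2^{2^{ck}}\poly(n)$, and no polynomial-time algorithm on codes with $k\le c'\log\log n$.
\end{enumerate}
\end{restatable}

By item 1, \cref{thm:main} cannot be extended to any bound $k=o(\log n)$ unless $\NP\subseteq\bigcap_{\delta>0}\DTIME(2^{n^\delta})$. By item 2, the exponent $1/2$ in \cref{thm:approx} cannot be raised unless $\mathsf P=\NP$. Item 1 also gives polynomial time for $k\le(1-\epsilon)\log\log n$, so under ETH polynomial-time solvability ends at dimension $\Theta(\log\log n)$.

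Grigorescu and Moayyedi also state multiplicative hardness results for the number $n-|S|$ of discarded coordinates. We do not use these. At logarithmic dimension, item 2 approximates that objective within $1+o(1)$, which is why we measure the error differently.

The quantity $n-\opt(\calC)$ is the covering radius of $\calC$, so our theorems apply to that parameter too. For general linear codes, McLoughlin~\cite{McL} proved that the covering radius problem is $\Pi_2$-complete, and Guruswami, Micciancio and Regev~\cite{GMR} proved NP-hardness of every constant-factor approximation. Hardness was recently established for cut codes of graphs~\cite{BBN} and for LDPC codes~\cite{BM}. For codes given by a list of their words, the closest result is the NP-hardness theorem of Frances and Litman~\cite{FL}, which concerns \emph{nonlinear} codes. Charikar, Newman and Nikolov~\cite{CNN} proved an $\Omega(\sqrt n)$ hardness gap for the discrepancy of $O(n)$ arbitrary sets. These last two results do not pass to linear codes, since the span of a short list can be exponentially large. We know of no earlier NP-hardness result for the covering radius of linear codes with polynomially many codewords.

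Our reduction represents each Boolean variable by many large subspaces of a space of logarithmic dimension, and writes the clauses on their intersections. A satisfying assignment gives a signing of the coordinates that is constant on each subspace. The main work is to show that \emph{any} signing with small Fourier $\ell_1$ norm, even polynomially larger than the intended one, can be decoded to a satisfying assignment. The proof does not use the PCP theorem. As in~\cite{CNN}, we start from balanced set splitting, and we reach the scale $\sqrt n$ by composing with a system of high discrepancy. Hirahara, Oliveira and Santhanam~\cite{HOS} encoded an NP-hard problem by subspaces in logarithmic dimension for a different purpose, circuit minimisation.

\subsection{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$. We write $\chi_y(a)=(-1)^{\langle a,y\rangle}$. We describe a code by vectors $a_1,\dots,a_n\in\FF_2^d$, one for each coordinate. Its codewords are $(\langle a_i,y\rangle)_{i\in[n]}$ for $y\in\FF_2^d$, so $k\le d$. The \emph{excess} of the code is $\ex(\calC)=2\opt(\calC)-n$. For a signing $\sigma\in\{\pm1\}^n$, put
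\[
F_\sigma(y)=\sum_{i=1}^n\sigma_i\chi_y(a_i).
\]
The next lemma rephrases the characterisation of sparsifiers in~\cite[Theorem 4]{GM}, one direction of which is from~\cite{GS}.

\begin{lemma}\label{lem:signs}
We have $\ex(\calC)=\min_\sigma\max_yF_\sigma(y)$, and the covering radius of $\calC$ is $n-\opt(\calC)$. Given $\sigma$, a sparsifier of size $(n+\max_yF_\sigma(y))/2$ can be found in time $\poly(n,2^k)$.
\end{lemma}
\begin{proof}
Let $h$ be the indicator vector of $S$. For $c\in\calC$ we have $\wt(h+c)-\wt(h)=\wt(c)-2\wt(c_S)$. So the sparsifiers are exactly the heaviest elements of the cosets of $\calC$, and their complements are the lightest elements. This gives the claim about the covering radius. Now set $\sigma_i=1$ if $h_i=1$, and $\sigma_i=-1$ otherwise. If $c$ is the codeword of $y$, then $F_\sigma(y)=2\wt(h+c)-n$. The other two claims follow.
\end{proof}

Let $G$ be a finite vector space over $\FF_2$ with a fixed basis. For $f\colon G\to\mathbb R$ and $X\subseteq G$, define
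\[
\hat f(\xi)=\E_G[f\chi_\xi],\qquad \hat f(X)=\sum_{\xi\in X}\hat f(\xi),\qquad \An f=\sum_{\xi\in G}|\hat f(\xi)|.
\]
Here $\E_X$ denotes the uniform average over $X$. Recall that $\max|f|\le\An f$ and $\An{fg}\le\An f\An g$. For a subspace $W$ we have $\An{1_W}=1$, and
\begin{equation}\label{eq:restrict}
\E_W[f\chi_\xi]=\hat f(\xi+W^\perp),\qquad \E_W[f^2]=\sum_{\phi\in G/W^\perp}\hat f(\phi)^2 .
\end{equation}

We reduce from the following problem.
\begin{quote}
\underline{Positive Two-in-Four Satisfiability (\TIF)}\\
\textbf{Instance:} A set $V$ of $m$ variables, and a nonempty family of $4$-element subsets of $V$ (the clauses) that covers $V$.\\
\textbf{Output:} (YES) if some $s\in\{\pm1\}^V$ has $\sum_{v\in C}s_v=0$ for every clause $C$, and (NO) otherwise.
\end{quote}
This problem is NP-complete. Indeed, one-in-three satisfiability without negations is NP-complete~\cite[Problem LO4]{GJ}. Add one new variable, common to all clauses. Negating a two-in-four solution gives another, so the new variable may be assumed true.

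We use two more known results. Weil's bound~\cite[Theorem 5.38]{LN} says that if $Q$ is a power of two and $f\in\FF_Q[X]$ has odd degree $d$, then $|\sum_{x\in\FF_Q}(-1)^{\Tr f(x)}|\le(d-1)\sqrt Q$. Kannan's algorithm~\cite{Kan} solves an integer linear program with $d$ variables in time $d^{O(d)}$ times a polynomial in the input length. Finally, ETH~\cite{IP} implies that 3-SAT on $r$ variables cannot be solved in time $2^{o(r)}$.

\subsection{Organization}
\Cref{sec:structure} characterises the satisfiable instances of {\TIF} through functions of small Fourier norm. \Cref{sec:main} builds a code from this characterisation and proves the three theorems.

\section{Signed Root Counts of Small Fourier Norm}\label{sec:structure}

Fix an instance of {\TIF}. Let $L$ be the least power of two that is at least $\max(16m^2,L_0)$, where $L_0$ is a sufficiently large absolute constant. All implied constants in this section are absolute. Set
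\[
B=L^{23},\qquad N=2mB,\qquad M=LB/2,\qquad q=L^{152}.
\]
Then $N\le M/\sqrt L$. There are at most $\sqrt L$ variables and at most $L^2$ clauses.

Choose $N$ distinct elements of $\FF_q$, called \emph{labels}, and give $2B$ of them to each variable. Write $v(j)$ for the variable that owns label $j$. Let $G$ be the space of polynomials over $\FF_q$ of degree at most $6$, viewed as a vector space over $\FF_2$. For $p\in G$, let $R(p)$ be the set of labels at which $p$ vanishes. Call $p$ a \emph{clause polynomial} if $R(p)$ consists of exactly four labels, one for each variable of some clause.

\begin{definition}
A function $z\colon G\to\mathbb R$ is \textbf{admissible} if $|z(p)|\le|R(p)|$ for all $p$, if $z(p)=\pm1$ whenever $|R(p)|=1$, and if $z(p)=0$ for every clause polynomial $p$.
\end{definition}

\begin{theorem}\label{thm:structure}
The following are equivalent:
\begin{enumerate}
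\item the instance is satisfiable;
\item some admissible $z$ has $\An z\le N$;
\item some admissible $z$ has $\An z\le M$.
\end{enumerate}
\end{theorem}

For a label $j$, put
\[
W_j=\{p\in G:p(j)=0\},\qquad D_j=W_j^\perp,\qquad D_j^*=D_j\setminus\{0\}.
\]
If $s$ is a satisfying assignment, then $z=\sum_js_{v(j)}1_{W_j}$ is admissible and has norm at most $N$. So 1.\ implies 2., and 2.\ clearly implies 3. For the rest of the section we fix an admissible $z$ with $\An z\le M$, and we construct a satisfying assignment.

We will attach a function $g_v$ on $G$ to each variable (\cref{lem:heavy,lem:popular,lem:transfer}). We then show that these functions nearly take values in $\{\pm1\}$ and nearly sum to zero on each clause, using \cref{lem:stray,lem:clause}. Evaluating them at one random point gives the assignment.

The values of a uniformly random $p\in G$ at any seven labels are independent and uniform. This has two consequences.
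\begin{itemize}
\item[(I)] The sum of any at most seven of the subspaces $D_j$ is direct.
\item[(II)] Let $J$ be a set of at most six labels. A uniformly random $p\in\bigcap_{j\in J}W_j$ has $R(p)\ne J$ with probability at most $N/q$.
\end{itemize}
Define the \emph{mass} of $X\subseteq G$ to be $\mu(X)=\sum_{\xi\in X}|\hat z(\xi)|$. The total mass is at most $M$. Single points have very little mass:
\begin{equation}\label{eq:point}
|\hat z(\xi)|\le\E_G|z|\le\E_{p\in G}|R(p)|=N/q .
\end{equation}
A \emph{$j$-flat} is a coset of $D_j$. A flat is \emph{heavy} if its mass is at least $L^{-28}$.

\begin{lemma}\label{lem:heavy}
Each variable $v$ has a set $I_v$ of $B$ of its labels such that, for every $j\in I_v$, the heavy $j$-flats have total mass at most $L$. In particular, every $j$-flat with $j\in I_v$ has mass at most $L$.
\end{lemma}
\begin{proof}
For each $j$ the $j$-flats are disjoint, so there are at most $NML^{28}\le L^{76}$ heavy flats over all labels. By (I), two distinct flats share at most one point. By inclusion--exclusion and \eqref{eq:point}, the masses of all heavy flats sum to at most
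\[
M+L^{152}\cdot N/q=M+N\le LB.
\]
So fewer than $B$ labels have heavy flats of total mass above $L$. Each variable has $2B$ labels.
\end{proof}

For a variable $v$, define its set of \emph{popular} points and its function $g_v$ by
\[
P_v=\bigl\{\xi:\E_{j\in I_v}\mu(\xi+D_j)\ge L^{-10}\bigr\},\qquad
g_v=\sum_{\xi\in P_v}\bigl(\E_{j\in I_v}\hat z(\xi+D_j)\bigr)\chi_\xi .
\]

\begin{lemma}\label{lem:popular}
We have $|P_v|<3L^{11}$ and $\An{g_v}\le2L$.
\end{lemma}
\begin{proof}
Let $Y\subseteq P_v$ have at most $3L^{11}$ points. For $j\in I_v$, let $b_j$ be the number of unordered pairs of points of $Y$ that lie in a common $j$-flat. A flat containing $r\ge1$ points of $Y$ is counted $r\le1+\binom r2$ times in the sum below. Hence \cref{lem:heavy} gives
\[
\sum_{\xi\in Y}\mu(\xi+D_j)\le L+|Y|L^{-28}+Lb_j .
\]
By (I), each pair lies in a common $j$-flat for at most one $j$. So $\E_{j\in I_v}b_j\le|Y|^2/B\le9/L$, and
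\begin{equation}\label{eq:popular}
\sum_{\xi\in Y}\E_{j\in I_v}\mu(\xi+D_j)\le2L .
\end{equation}
Each term is at least $L^{-10}$, so $|Y|\le2L^{11}$. Thus $P_v$ has no subset of size $3L^{11}$. Taking $Y=P_v$ in \eqref{eq:popular} bounds $\An{g_v}$.
\end{proof}

For a variable $u$, write $\E^{(u)}[f]=\E_{i\in I_u}\E_{W_i}[f]$. Against test functions of small norm, this average behaves like the uniform one, with $g_u$ standing in for $z$.

\begin{lemma}\label{lem:transfer}
For every $f\colon G\to\mathbb R$,
\[
\bigl|\E^{(u)}[f]-\E_G[f]\bigr|\le\An f/B
\qquad\text{and}\qquad
\bigl|\E^{(u)}[zf]-\E_G[g_uf]\bigr|\le L^{-10}\An f .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:restrict}, the first difference is $\E_{i\in I_u}\hat f(D_i^*)$, and the $B$ sets $D_i^*$ are disjoint. The second difference is $\sum_{\xi\notin P_u}\hat f(\xi)\E_{i\in I_u}\hat z(\xi+D_i)$. For $\xi\notin P_u$, the average here has absolute value below $L^{-10}$.
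\end{proof}

The next lemma is the main step. It shows that subspaces belonging to two different variables interact almost entirely through popular points. For a flat $\phi$ and a variable $v$, define
\[
\Lambda_v(\phi)=\E_{j\in I_v}\,\mu\bigl((\phi\setminus P_v)+D_j^*\bigr).
\]

\begin{lemma}\label{lem:stray}
Let $u\ne v$ be variables. Fewer than $L^5$ labels $i\in I_u$ have an $i$-flat $\phi$ with $\Lambda_v(\phi)\ge L^{-4}$.
\end{lemma}
\begin{proof}
Suppose that $I\subseteq I_u$ is a set of $T=L^5$ such labels, and choose such a flat $\phi_i$ for each $i\in I$. For $i\in I$ and $j\in I_v$, let $X_{ij}=(\phi_i\setminus P_v)+D_j^*$. Then
\[
U:=\sum_{i,j}\mu(X_{ij})\ge L^{-4}TB=2M .
\]
Apply the Cauchy--Schwarz inequality, with respect to $\mu$, to the function $\sum_{i,j}1_{X_{ij}}$. This gives
\begin{equation}\label{eq:cs}
U^2\le M\sum_{i,j,i',j'}\mu(X_{ij}\cap X_{i'j'}).
\end{equation}
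We split the sum into four parts.

\emph{Terms with $i=i'$ and $j=j'$.} These sum to $U$.

\emph{Terms with $i=i'$ and $j\ne j'$.} The intersection is empty, because $D_i+D_j+D_{j'}$ is direct.

\emph{Terms with $i\ne i'$ and $j\ne j'$.} The two sets lie in cosets of $D_i+D_j$ and of $D_{i'}+D_{j'}$. The four labels are distinct, so the sets share at most one point. By \eqref{eq:point}, these terms sum to at most $T^2B^2N/q\le T^2$.

\emph{Terms with $i\ne i'$ and $j=j'$.} Fix $i\ne i'$. Every point of $X_{ij}\cap X_{i'j}$ lies in a flat $\xi+D_j=\xi'+D_j$ with $\xi\in\phi_i\setminus P_v$ and $\xi'\in\phi_{i'}\setminus P_v$. We claim that only one pair $(\xi,\xi')$ can occur, even as $j$ varies. Suppose that $(\zeta,\zeta')$ occurs for a label $l\in I_v$, possibly equal to $j$. Then
\[
(\xi+\zeta)+(\xi'+\zeta')\in D_j+D_l,\qquad \xi+\zeta\in D_i,\qquad \xi'+\zeta'\in D_{i'},
\]
and (I) forces $\xi=\zeta$ and $\xi'=\zeta'$. This proves the claim.

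If $\xi\ne\xi'$, then $\xi+\xi'\in D_j$ for only one $j$. The sum over $j$ is then at most $L$, by \cref{lem:heavy}. If $\xi=\xi'$, the sum over $j$ is at most $\sum_{j\in I_v}\mu(\xi+D_j)\le L^{-10}B$, because $\xi\notin P_v$. Since $L\le L^{-10}B$, the terms of this fourth kind sum to at most $L^{-10}T^2B$.

Substituting into \eqref{eq:cs} and using $M\le U/2$, we get
\[
U^2\le MU+2ML^{-10}T^2B\le U^2/2+L^{-9}T^2B^2 .
\]
So $U^2\le2L^{-9}T^2B^2$. This contradicts $U^2\ge L^{-8}T^2B^2$.
\end{proof}

We now use the vanishing of $z$ on clause polynomials.

\begin{lemma}\label{lem:clause}
Let $\{u,v_1,v_2,v_3\}$ be a clause and let $h=g_{v_1}+g_{v_2}+g_{v_3}$. Then $\E^{(u)}[(z+h)^2]=O(L^{-3})$.
\end{lemma}
\begin{proof}
Call $i\in I_u$ \emph{good} if $\Lambda_{v_a}(\phi)<L^{-4}$ for every $i$-flat $\phi$ and every $a\in\{1,2,3\}$. Fix a good label $i$ and an $i$-flat $\phi$.

Take any $j_a\in I_{v_a}$ for $a=1,2,3$. On $W_i\cap W_{j_1}\cap W_{j_2}\cap W_{j_3}$, the function $z$ is zero unless $p$ vanishes at a fifth label. Also $|z|\le N$ everywhere. By \eqref{eq:restrict} and (II),
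\[
|\hat z(\phi+D_{j_1}+D_{j_2}+D_{j_3})|\le N^2/q .
\]
By (I), this coset is the disjoint union of the eight sets $\phi+\sum_{a\in K}D_{j_a}^*$ with $K\subseteq\{1,2,3\}$. Fix $K$ with $|K|\ge2$. The $B^{|K|}$ choices of $(j_a)_{a\in K}$ give pairwise disjoint sets, again by (I), since two choices together with $i$ involve at most seven labels. So these sets have average mass at most $M/B^2$. Averaging over $(j_1,j_2,j_3)$ yields
\begin{equation}\label{eq:linear}
\Bigl|\hat z(\phi)+\sum_{a=1}^3\E_{j\in I_{v_a}}\hat z(\phi+D_j^*)\Bigr|\le N^2/q+4M/B^2=O(L^{-22}).
\end{equation}

Let $v\in\{v_1,v_2,v_3\}$. Splitting $\phi$ into its popular and unpopular points gives
\[
\E_{j\in I_v}\hat z(\phi+D_j^*)=\hat g_v(\phi)-\hat z(\phi\cap P_v)+\E_{j\in I_v}\hat z\bigl((\phi\setminus P_v)+D_j^*\bigr).
\]
In absolute value, the second term is at most $3L^{11}N/q$ and the third is at most $\Lambda_v(\phi)<L^{-4}$. With \eqref{eq:linear}, this shows that
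\[
e_\phi:=|\hat z(\phi)+\hat h(\phi)|\le4L^{-4}\qquad\text{for every $i$-flat }\phi .
\]
By \cref{lem:popular} we have $\An h\le6L$, so $\sum_\phi e_\phi\le M+6L$. We apply \eqref{eq:restrict} and \cref{lem:heavy}, treating the heavy flats separately:
\[
\E_{W_i}[(z+h)^2]=\sum_\phi e_\phi^2\le\sum_\phi e_\phi\bigl(|\hat h(\phi)|+\mu(\phi)\bigr)\le4L^{-4}(6L+L)+L^{-28}(M+6L)=O(L^{-3}).
\]

It remains to consider the labels that are not good. By \cref{lem:stray}, they form at most a $3L^{-18}$ fraction of $I_u$. For any label $i$, (II) gives $\E_{W_i}[z^2]\le1+N^3/q\le2$. Since $|h|\le6L$, we get $\E_{W_i}[(z+h)^2]=O(L^2)$. So these labels contribute $O(L^{-16})$ to the average.
\end{proof}

\begin{proof}[Proof of \cref{thm:structure}]
We must show that 3.\ implies 1. Let $C$ be a clause and $u\in C$. Put $t_C=\sum_{v\in C}g_v$ and $h=t_C-g_u$, so that $\An{t_C}\le8L$ and $\An h\le6L$. By \cref{lem:transfer},
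\begin{align*}
\E_G[t_C^2]=\E_G[g_ut_C]+\E_G[ht_C]
&\le\E^{(u)}[(z+h)t_C]+O(L^{-9})\\
&\le\tfrac12\E^{(u)}[(z+h)^2]+\tfrac12\E^{(u)}[t_C^2]+O(L^{-9})\\
&\le\tfrac12\E^{(u)}[(z+h)^2]+\tfrac12\E_G[t_C^2]+O(L^{-9}).
\end{align*}
\Cref{lem:clause} now gives
\begin{equation}\label{eq:sum}
\E_G[t_C^2]=O(L^{-3}).
\end{equation}

At a point with $|R(p)|=1$ we have $z^2=1$, and so
\[
(h^2-1)^2=(h-z)^2(h+z)^2\le(6L+1)^2(z+h)^2.
\]
By (II), the other points have probability at most $N/q$ under $\E^{(u)}$, and there $(h^2-1)^2=O(L^4)$. Moreover $\An{(h^2-1)^2}=O(L^4)$. So \cref{lem:transfer,lem:clause} give
\begin{equation}\label{eq:bool}
\E_G[(h^2-1)^2]\le O(L^2)\cdot O(L^{-3})+O(L^4N/q)+O(L^4/B)=O(L^{-1}).
\end{equation}

For each variable $u$, fix one clause $C_u$ containing it, and let $h_u=t_{C_u}-g_u$. Choose $p\in G$ uniformly, and consider the conditions
\[
|t_C(p)|<\tfrac1{10}\ \text{ for all clauses }C,\qquad |h_u(p)^2-1|<\tfrac1{10}\ \text{ for all variables }u.
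\]
By \eqref{eq:sum}, \eqref{eq:bool} and Markov's inequality, the probability that one of them fails is $O(L^2\cdot L^{-3}+\sqrt L\cdot L^{-1})$, which is less than $1$. Fix a point $p$ that satisfies them all. Each $h_u(p)$ is within $\frac1{10}$ of $\pm1$, so each $g_u(p)$ is within $\frac15$ of some $s_u\in\{\pm1\}$. For every clause $C$,
\[
\Bigl|\sum_{v\in C}s_v\Bigr|\le|t_C(p)|+\tfrac45<1 .
\]
The sum is an integer, so it is zero. Hence $s$ satisfies the instance.
\end{proof}

\section{Codes of Logarithmic Dimension (Proof of Main Theorems)}\label{sec:main}

We keep the notation of \cref{sec:structure}, and take a further parameter $Q\ge16$ that is a power of four. The code $\calC_Q$ has two kinds of coordinates, with vectors in $G\times\FF_Q^2\times\FF_2$.
\begin{itemize}
\item For each label $j$ and each nonzero $p\in W_j$, there are $4\sqrt Q$ \emph{balancing} coordinates with vector $(p,0,0,0)$.
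\item For each label $j$, each $p\in W_j$ that is not a clause polynomial, and each $x\in\FF_Q$, there is one \emph{main} coordinate $(j,p,x)$ with vector $(p,x,x^3,1)$.
\end{itemize}
The main coordinates carry $Q$ admissible functions. The balancing coordinates offset the large Fourier coefficients of the intended solution.

None of these vectors is zero, and the code can be built in deterministic time $\poly(m,Q)$. Each $W_j$ has $q^6$ elements. By (II), at least half of them are not clause polynomials. Therefore
\begin{equation}\label{eq:size}
Qq^6\le n\le2QNq^6\le QL^{936},\qquad k\le7\log q+2\log Q+1\le2\log n .
\end{equation}

For a signing $\sigma$, let $z_x(p)$ be the sum of the signs of the coordinates with vector $(p,x,x^3,1)$. There are no such coordinates if $p$ is a clause polynomial, and $|R(p)|$ of them otherwise. So every $z_x$ is admissible. Put $Z_x(\xi)=\sum_pz_x(p)\chi_\xi(p)$, and note that $\E_{\xi\in G}|Z_x(\xi)|=\An{z_x}$. For $y=(\xi,w,\beta)$ we have
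\begin{equation}\label{eq:F}
F_\sigma(\xi,w,\beta)=F_0(\xi)+(-1)^\beta\sum_{x\in\FF_Q}\chi_w(x,x^3)Z_x(\xi),
\end{equation}
where $F_0$ is the contribution of the balancing coordinates.

\begin{lemma}\label{lem:yes}
If the instance is satisfiable, then $\ex(\calC_Q)\le4\sqrt Q\,N$.
\end{lemma}
\begin{proof}
Let $s$ be a satisfying assignment. Give every balancing coordinate the sign $-1$, and give the main coordinate $(j,p,x)$ the sign $s_{v(j)}(-1)^{\Tr(x^5)}$. Let $A_j(\xi)=\sum_{p\in W_j}\chi_\xi(p)$, which is either $0$ or $q^6$. Then
\[
F_0(\xi)=4\sqrt Q\sum_j\bigl(1-A_j(\xi)\bigr),\qquad Z_x(\xi)=(-1)^{\Tr(x^5)}\sum_js_{v(j)}A_j(\xi).
\]
The second identity holds because the four terms belonging to an omitted clause polynomial sum to zero.

For each $w$ there are $a,b\in\FF_Q$ with $\chi_w(x,x^3)=(-1)^{\Tr(ax+bx^3)}$ for all $x$. Apply Weil's bound to $X^5+bX^3+aX$. It shows that the sum over $x$ in \eqref{eq:F} has absolute value at most $4\sqrt Q\sum_jA_j(\xi)$. Hence $F_\sigma\le4\sqrt Q\,N$ everywhere, and \cref{lem:signs} applies.
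\end{proof}

\begin{lemma}\label{lem:no}
If the instance is unsatisfiable, then $\ex(\calC_Q)>\sqrt{Q/3}\,M$.
\end{lemma}
\begin{proof}
We begin with a standard fourth-moment estimate. Suppose that $x_1+x_2+x_3+x_4=0$ in $\FF_Q$. Then
\[
x_1^3+x_2^3+x_3^3+x_4^3=(x_1+x_2)(x_1+x_3)(x_2+x_3).
\]
So four points $(x_a,x_a^3)$ sum to zero only when they form two equal pairs. For real numbers $c_x$ and uniformly random $w$, the variable $Y=\sum_xc_x\chi_w(x,x^3)$ therefore has $\E Y^2=\sum_xc_x^2$ and $\E Y^4\le3(\E Y^2)^2$. H\"older's inequality gives $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$. Consequently
\[
\E|Y|\ge\Bigl(\frac13\sum_xc_x^2\Bigr)^{1/2}\ge\frac1{\sqrt{3Q}}\sum_x|c_x| .
\]

Now let $\sigma$ be any signing. The function $F_0$ has mean zero, since every balancing coordinate has $p\ne0$. In \eqref{eq:F}, choose the better value of $\beta$ and average over $\xi$ and $w$:
\[
\max_yF_\sigma(y)\ge\E_{\xi,w}\Bigl|\sum_x\chi_w(x,x^3)Z_x(\xi)\Bigr|\ge\frac1{\sqrt{3Q}}\sum_x\An{z_x}.
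\]
By \cref{thm:structure}, each of the $Q$ norms exceeds $M$. The claim follows from \cref{lem:signs}.
\end{proof}

\thmapprox*
\begin{proof}
By \eqref{eq:size}, the codes $\calC_Q$ have $k\le2\log n$, and they have no zero coordinate. Recall that $N\le M/\sqrt L$ and $\opt(\calC)-n/2=\ex(\calC)/2$.

For item 1, take $Q=L^{2t}$ with $t=\lceil234/\epsilon\rceil$. The reduction runs in polynomial time. The bounds on $\opt(\calC_Q)$ from \cref{lem:yes,lem:no} differ by at least
\[
\tfrac12\sqrt Q\,M\bigl(1/\sqrt3-4/\sqrt L\bigr)>2\sqrt Q .
\]
We may assume $\epsilon<1/2$. Then \eqref{eq:size} gives $n^{1/2-\epsilon}\le L^{t+468-2t\epsilon}\le\sqrt Q$. So an estimate with additive error $n^{1/2-\epsilon}$ decides the instance of {\TIF}.

For item 2, take $Q=16$. The ratio between the two bounds on the excess is at least $\sqrt L/7$. Since $n\le16L^{936}$ and $L\ge L_0$, this exceeds $n^{1/2000}$.
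\end{proof}

To lower the dimension relative to the length, we \emph{pad} a code by taking its direct sum with a repetition code of even length. This adds $1$ to the dimension. It does not change the excess: by \cref{lem:signs}, the excess is additive under direct sums and is zero for such a repetition code.

\thmmain*
\begin{proof}
Pad $\calC_{16}$ from length $n$ to a length $n'=\poly(n)$ with $n'\ge n^{3/\eta}$. The dimension becomes at most $2\log n+1\le\eta\log n'$. By \cref{lem:yes,lem:no}, the instance of {\TIF} is satisfiable if and only if the padded code has a sparsifier of size at most $\lfloor n'/2+8N\rfloor$. The decision problem is in $\NP$, since a proposed sparsifier can be checked against all of the polynomially many codewords.
\end{proof}

\thmtight*
\begin{proof}
For the two algorithms, we describe the code by vectors $a_i\in\FF_2^k$.

\emph{Item 1.} We group equal vectors, as is usual for codes of fixed dimension~\cite{Slo} and for the closest string problem~\cite{GNR}. Let $n_a$ be the number of coordinates with vector $a$. Use an integer variable $0\le x_a\le n_a$ for the number of these with sign $+1$. Minimise an integer $t$ subject to
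\[
\sum_a(2x_a-n_a)\chi_y(a)\le t\qquad\text{for all }y\in\FF_2^k .
\]
This program has $2^k+1$ variables, so Kannan's algorithm solves it in time $2^{O(k2^k)}\poly(n)$. \Cref{lem:signs} turns the solution into an optimal sparsifier.

\emph{Item 2.} Discard the zero coordinates, which does not change $\opt(\calC)$. We may assume $k\ge1$. Now every $F_\sigma$ has mean zero, so $\ex(\calC)\ge0$. For uniformly random signs and $\lambda>0$,
\[
\E_\sigma\sum_ye^{\lambda F_\sigma(y)}\le2^ke^{\lambda^2n/2}.
\]
Choose $\lambda=\Theta(\sqrt{k/n})$ so that $e^\lambda$ is a rational number with $O(\log n)$ bits. Fix the signs one at a time, never increasing the conditional expectation of this sum. This takes time $\poly(n,2^k)$ and gives $\max_yF_\sigma(y)\le k/\lambda+\lambda n/2=O(\sqrt{kn})$. Now apply \cref{lem:signs}.

\emph{Item 3.} Compose a polynomial-time reduction from 3-SAT to {\TIF} with the construction of $\calC_{16}$. There is a constant $b$ such that a formula on $r\ge2$ variables, without repeated clauses, gives a code with $n\le r^b$ and $2^k\le r^{2b}$. For $c=1/(4b)$, an algorithm running in time $2^{2^{ck}}\poly(n)$ would decide the formula in time $2^{O(\sqrt r)}$, contradicting ETH.

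For the last assertion, let $r$ be large and pad the code to a length $n'$ with $2^{\sqrt r}\le n'\le2^{\sqrt r}+2$. The dimension is at most $2b\log r+1\le(4b+1)\log\log n'$. A polynomial-time algorithm for such codes would again decide the formula in time $2^{O(\sqrt r)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBN} Y.~Bai, K.~B\'erczi and C.~Nalam. Joins and ear decompositions beyond graphic matroids. arXiv:2608.01059, 2026.
\bibitem{BM} M.~Battaglioni and F.~Marinelli. Hardness and inapproximability of the covering radius for LDPC codes. arXiv:2611.22617, 2026.
\bibitem{CNN} M.~Charikar, A.~Newman and A.~Nikolov. Tight hardness results for minimizing discrepancy. In \emph{SODA}, 2011.
\bibitem{FL} M.~Frances and A.~Litman. On covering problems of codes. \emph{Theory of Computing Systems}, 30, 1997.
\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. W.~H.~Freeman, 1979.
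\bibitem{GNR} J.~Gramm, R.~Niedermeier and P.~Rossmanith. Fixed-parameter algorithms for Closest String and related problems. \emph{Algorithmica}, 37, 2003.
\bibitem{GM} E.~Grigorescu and A.~Moayyedi. On the hardness of the one-sided code sparsifier problem. arXiv:2510.03184, 2025.
\bibitem{GMR} V.~Guruswami, D.~Micciancio and O.~Regev. The complexity of the covering radius problem. \emph{Computational Complexity}, 14, 2005.
\bibitem{HOS} S.~Hirahara, I.~C.~Oliveira and R.~Santhanam. NP-hardness of minimum circuit size problem for OR-AND-MOD circuits. In \emph{CCC}, 2018.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62, 2001.
\bibitem{Kan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Mathematics of Operations Research}, 12, 1987.
\bibitem{KPS} S.~Khanna, A.~Putterman and M.~Sudan. Code sparsification and its applications. In \emph{SODA}, 2024.
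\bibitem{LN} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}, second edition. Cambridge University Press, 1997.
\bibitem{McL} A.~McLoughlin. The complexity of computing the covering radius of a code. \emph{IEEE Transactions on Information Theory}, 30, 1984.
\bibitem{GS} S.~Oveis Gharan and A.~Sahami. Unweighted one-sided code sparsifiers and thin subgraphs. arXiv:2502.02799, 2025.
\bibitem{Slo} N.~J.~A.~Sloane. A new approach to the covering radius of codes. \emph{Journal of Combinatorial Theory, Series A}, 42, 1986.
\end{thebibliography}

\end{document}
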